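# MARKOVIAN DECISION PROCESSES WITH NONMETRIZABLE COMPACT ACTION SPACES

Claude

*Autonomous unpublished manuscript*

We ask which compact Hausdorff spaces can serve as action spaces for discounted decision processes with Borel state space, when the bounded reward and the law of motion are Borel in the state and (setwise) continuous in the action. The answer is Šanin's condition that $\aleph_1$ be a caliber of the space. It is necessary and sufficient for every such process to have a Borel solution of the optimality equation, for every unconstrained one to have $\varepsilon$-optimal stationary policies, and for every one to have an optimal stationary policy once indistinguishable actions are identified. The proof shows that a pointwise compact set of Borel functions with caliber $\aleph_1$ is separable. Under the continuum hypothesis the identification of actions is unnecessary. On the other hand, we give an explicit process with separable compact action space for which the existence of an optimal policy is independent of ZFC.

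**1. Introduction.** The processes studied here have a Borel set $S$ of states, a compact Hausdorff space $A$ of actions, closed sets $A(s)\subset A$ of feasible actions, a law of motion $q$, a bounded reward $r$ and a discount factor $0\le\beta<1$. The data are Borel in the state and continuous in the action. Exact definitions are in Section 2.

For $A\subset R^n$, Furukawa [10] proved that there is an optimal stationary policy and that Howard's improvement routine converges in value. His tool is a Borel implicit function lemma, obtained from the lexicographic maximum of Olech [15]. Dimension turned out to be irrelevant: see Schäl [17], Himmelberg, Parthasarathy and Van Vleck [12], and Feinberg and Kasyanov [8], all of whom work with separable metrizable action spaces. Our question is what the theorem really requires of the compact space $A$.

Nonmetrizable spaces arise when an action is itself a function. Suppose, for example, that an action is a nondecreasing schedule $a:[0,1]\to[0,1]$, and that the reward at $s\in[0,1]$ depends on $a(s)$ and $\int_0^1a(t)\,dt$. The only compact topology making all evaluations continuous is that of pointwise convergence. The resulting space, the Helly space, is not metrizable.

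Selection theorems for nonmetrizable spaces, such as those surveyed by Graf [11] and that of Cascales, Kadets and Rodríguez [4], start from a set-valued map already assumed to be measurable. Here the first difficulty is the measurability of $\max_a u(s,a)$, and this leads to pointwise compact sets of Borel functions, studied by Rosenthal [16] and by Bourgain, Fremlin and Talagrand [3]. The nearest result known to us is Todorčević's theorem [19], by which a compact set of functions of the *first* Baire class is separable if it has the countable chain condition. For Borel functions that condition can be insufficient, and we find the exact one.

Section 3 shows that the optimality equation always has a Borel solution if and only if $A$ has caliber $\aleph_1$, and gives the same criterion for $\varepsilon$-optimal policies in unconstrained processes. Section 4 extends Furukawa's lemma, existence theorem and algorithm to all continuous images of products of separable Rosenthal compacta. It then shows that the caliber condition characterizes the existence of optimal stationary policies, provided that indistinguishable actions are identified or the continuum hypothesis (CH) is assumed. Section 5 shows that this proviso cannot be removed in ZFC.

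**2. Preliminaries.** A *Borel set* is a nonempty Borel subset of a Polish space, and $M(S)$ is the space of bounded Borel functions on $S$. A Borel set carries a Polish topology generating its Borel field. Any such topology can be refined to another one in which countably many given Borel subsets are closed and countably many given Borel functions are continuous [14, Section 13]. We put $\mathbb N=\{1,2,\dots\}$ and identify subsets of $\mathbb N$ with points of $2^{\mathbb N}$.

Throughout, $A$ is a nonempty compact Hausdorff space. Let $C(SA)$ be the set of bounded real functions $u(s,a)$ which are Borel in $s$ for each $a$ and continuous in $a$ for each $s$. A *constraint* is a family of nonempty sets
$$F(s)=\{a\in A;\ g(s,a)=0\},\qquad s\in S,$$
where $0\le g\in C(SA)$. A countable intersection of constraints is a constraint if its values are nonempty, as one sees from $\sum_n2^{-n}\min(g_n,1)$.

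We fix $\beta\in[0,1)$. A *process on $A$* consists of a Borel set $S$, functions $g,r$, and probability measures $q(\cdot\mid s,a)$ on $S$, subject to the following.

ASSUMPTION (I). The feasible sets $A(s)$ form the constraint defined by $g$.

ASSUMPTION (II). $r\in C(SA)$.

ASSUMPTION (III). For each $w\in M(S)$, the function $qw(s,a)=\int w(t)\,dq(t\mid s,a)$ belongs to $C(SA)$.

The processes of [10, Section 4] are included, with $g(s,a)$ the distance from $a$ to $A(s)$. A process is *unconstrained* if $g=0$.

A *policy* $\pi$ assigns to each sequence of states $(s_1,\dots,s_n)$ a Radon probability measure $\pi_n(\cdot\mid s_1,\dots,s_n)$ carried by $A(s_n)$, in such a way that
$$\int u(s_n,a)\,d\pi_n(a\mid s_1,\dots,s_n)$$
is Borel on $S^n$ for every $u\in C(SA)$. Taking $u=r$ and $u=q(B\mid\cdot,\cdot)$, we obtain Borel rewards and Borel transition probabilities for the sequence of states. These define the expected discounted total reward $I(\pi)\in M(S)$. For metrizable $A$ this is the usual measurability requirement, and the omission of past actions from the history does not change the attainable returns [18]. A policy $\pi^*$ is *$\varepsilon$-optimal* if $I(\pi^*)\ge I(\pi)-\varepsilon$ everywhere for every $\pi$, and *optimal* if this holds with $\varepsilon=0$.

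A map $f:S\to A$ is *admissible* if $u(s,f(s))$ is Borel for every $u\in C(SA)$. Such a map is measurable for the Baire field of $A$. Countably valued maps with Borel level sets are admissible, and so are pointwise limits of sequences of admissible maps. A *selector* of a constraint $F$ is an admissible $f$ with $f(s)\in F(s)$ for all $s$.

A selector $f$ of $A(\cdot)$ defines the *stationary* policy $f^\infty$. Its return is the fixed point of the monotone contraction
$$L_fw(s)=r(s,f(s))+\beta qw(s,f(s))$$
on $M(S)$. We also put
$$Tw(s)=\max_{a\in A(s)}\,[r(s,a)+\beta qw(s,a)].$$
The *optimality equation* is $w=Tw$.

DEFINITION 2.1. A space has *caliber $\aleph_1$* if, for every family $\{W_\xi;\ \xi<\omega_1\}$ of nonempty open sets, some point belongs to $W_\xi$ for uncountably many $\xi$.

Separable spaces have this property, and it passes to continuous images. By a theorem of Šanin, every product of separable spaces has it [7, 2.7.11].

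**3. Optimality equation and $\varepsilon$-optimal stationary policy.** The main step is to show that, under the caliber condition, a maximum over $A$ is a supremum over a countable set independent of the state. Our first lemma uses the Cantor scheme argument of [16] and [3]. It holds for every compact $A$.

LEMMA 3.1. *Let $u\in C(SA)$ and $c<d$. Let $\mathcal J$ be a $\sigma$-ideal of subsets of $S$ with $S\notin\mathcal J$, and call the sets outside $\mathcal J$ large. Say that $a$ splits $X\subset S$ if both*
$$X\cap\{s;\ u(s,a)>d\}\quad\text{and}\quad X\cap\{s;\ u(s,a)<c\}$$
*are large. Then there are finitely many large Borel subsets of $S$ such that no single action splits all of them.*

PROOF. Suppose the contrary. We construct actions $a_n$, complete metrics $\rho_0\le\rho_1\le\cdots$, and large sets $X_\sigma$ indexed by finite binary words. Each $\rho_n$ defines a Polish topology $\tau_n$ generating the Borel field of $S$. We require that

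(i) if $\sigma$ has length $n$, then $X_\sigma$ is $\tau_n$-closed and has $\rho_n$-diameter at most $2^{-n}$;

(ii) if $\sigma$ has length $n-1$, then $X_{\sigma0}\cup X_{\sigma1}\subset X_\sigma$, and $u(\cdot,a_n)<c$ on $X_{\sigma0}$, while $u(\cdot,a_n)>d$ on $X_{\sigma1}$.

Start with $X_\emptyset=S$ and $\rho_0\le1$. At stage $n$, choose $a_n$ splitting every $X_\sigma$ with $\sigma$ of length $n-1$. Refine $\tau_{n-1}$ to $\tau_n$ so that the resulting $2^n$ large Borel sets are closed. Let $\rho_n$ be the sum of $\rho_{n-1}$ and a complete metric for $\tau_n$; this is again a complete metric for $\tau_n$. Each of the $2^n$ sets is a countable union of closed sets of diameter at most $2^{-n}$, one of which is large. Take that one as the corresponding $X_{\sigma i}$.

For $x\in2^{\mathbb N}$ choose $y_n\in X_{x|n}$. The sequence $\{y_n\}$ is Cauchy for every $\rho_j$. Its limits in the topologies $\tau_j$ coincide, because these all refine $\tau_0$. The common limit $h(x)$ lies in every $X_{x|j}$. By (i), the map $h:2^{\mathbb N}\to S$ is $\tau_0$-continuous. By (ii),
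$$u(h(x),a_n)>d\ \text{ if }n\in x,\qquad u(h(x),a_n)<c\ \text{ if }n\notin x.$$

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $a$ be the limit of $a_n$ along $\mathcal U$. Continuity in the action gives
$$\mathcal U=\{x;\ u(h(x),a)\ge d\},$$
so $\mathcal U$ is Borel. This is impossible. Its fair-coin measure would be $0$ or $1$ by the zero-one law, and $1/2$ by complementation. This completes the proof.

The recursion in the next proof is the free sequence construction familiar from Šapirovskiĭ's work on calibers and tightness (see [13]).

LEMMA 3.2. *Suppose $A$ has caliber $\aleph_1$. Let $A'$ be dense in $A$ and let $u\in C(SA)$. Then there is a countable set $D\subset A'$ such that*
$$\sup_{a\in D}u(s,a)=\max_{a\in A}u(s,a)\qquad\text{for all }s\in S.$$

PROOF. Suppose there is no such set. Then there are rationals $c<d$ with the following property:

(3.1) for each countable $D\subset A'$ there is an $s$ with $u(s,\cdot)<c$ on $D$ and $\max_au(s,a)>d$.

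Indeed, if every rational pair had a countable set violating (3.1), the union of these sets would satisfy the lemma.

We choose recursively countable sets $D_\xi\subset A'$ and states $s_\xi$ for $\xi<\omega_1$, writing
$$U_\xi=\{a;\ u(s_\xi,a)>d\},\qquad V_\xi=\{a;\ u(s_\xi,a)<c\}.$$
Let $D_\xi$ contain all earlier $D_\eta$ and meet every nonempty finite intersection of the open sets $U_\eta$, $\eta<\xi$. By (3.1), choose $s_\xi$ so that $D_\xi\subset V_\xi$ and $U_\xi\ne\emptyset$.

The caliber condition gives an uncountable $\Omega\subset\omega_1$ such that the sets $U_\xi$, $\xi\in\Omega$, have a common point. If $P,Q$ are nonempty finite subsets of $\Omega$ with $\max P<\min Q$, then
$$W(P,Q)=\bigcap_{\xi\in P}U_\xi\cap\bigcap_{\xi\in Q}V_\xi\ne\emptyset.\tag{3.2}$$
For $D_{\min Q}$ meets the first intersection and is contained in the second.

Call $X\subset S$ large if $s_\xi\in X$ for uncountably many $\xi\in\Omega$. The other sets form a $\sigma$-ideal not containing $S$. Let $X_1,\dots,X_m$ be any large sets. Recursively choose finite sets $P_\alpha,Q_\alpha\subset\Omega$, $\alpha<\omega_1$, such that

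(i) $\max P_\alpha<\min Q_\alpha$, and $\min P_\alpha$ exceeds all indices used at earlier stages;

(ii) each $X_i$ contains some $s_\xi$ with $\xi\in P_\alpha$ and some $s_\eta$ with $\eta\in Q_\alpha$.

By (3.2) and a second use of the caliber condition, some action belongs to $W(P_\alpha,Q_\alpha)$ for uncountably many $\alpha$. This action splits all of $X_1,\dots,X_m$, in contradiction to Lemma 3.1.

LEMMA 3.3. *Suppose $A$ has caliber $\aleph_1$. If $F$ is a constraint and $u\in C(SA)$, then $m(s)=\max_{a\in F(s)}u(s,a)$ is Borel, and the sets $\{a\in F(s);\ u(s,a)=m(s)\}$ form a constraint.*

PROOF. Let $g$ define $F$. We have
$$m(s)=\inf_{k\in\mathbb N}\ \max_{a\in A}\,[u(s,a)-kg(s,a)].\tag{3.3}$$
Clearly the right side, say $\lambda$, is at least $m(s)$. Conversely, the compact sets $\{a;\ u(s,a)-kg(s,a)\ge\lambda\}$ are nonempty and decreasing, and at a common point we have $g=0$ and $u\ge\lambda$.

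Each maximum in (3.3) is Borel by Lemma 3.2, so $m$ is Borel. The maximizers are the zeros of $g+|u-m|\in C(SA)$.

THEOREM 3.1. *The following are equivalent.*

(a) *$A$ has caliber $\aleph_1$.*

(b) *For every process on $A$, the optimality equation has a solution in $M(S)$.*

(c) *Every unconstrained process on $A$ has an $\varepsilon$-optimal policy for each $\varepsilon>0$.*

*When these hold, the solution $w^*$ in* (b) *is unique, $I(\pi)\le w^*$ for every policy, and the policies in* (c) *can be taken stationary and countably valued.*

PROOF. Assume (a). By Lemma 3.3, $T$ maps $M(S)$ into itself. It is a $\beta$-contraction, so it has a unique fixed point $w^*$. Put $u=r+\beta qw^*$. Then $u(s,a)\le w^*(s)$ for $a\in A(s)$. Thus under any policy the expected reward at stage $n$ is at most
$$E\,w^*(s_n)-\beta E\,w^*(s_{n+1}).$$
Multiplying by $\beta^{n-1}$ and summing, we get $I(\pi)\le w^*$.

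If the process is unconstrained, let $D=\{d_1,d_2,\dots\}$ be given by Lemma 3.2 for $u$. Let $f(s)$ be the first $d_j$ with $u(s,d_j)\ge w^*(s)-\varepsilon(1-\beta)$. Then $f$ is admissible and $L_fw^*\ge w^*-\varepsilon(1-\beta)$. Iteration gives $I(f^\infty)\ge w^*-\varepsilon$.

Now suppose (a) fails. Let $W_\xi$, $\xi<\omega_1$, be nonempty open sets such that each action belongs to $W_\xi$ for only countably many $\xi$. Choose continuous $\varphi_\xi:A\to[0,1]$ with maximum $1$, vanishing outside $W_\xi$.

Take a non-Borel set $H=\{s_\xi;\ \xi<\omega_1\}\subset[0,1]$, enumerated without repetition. Under CH any non-Borel set will do. Otherwise any set of cardinality $\aleph_1$ will do, since uncountable Borel sets have the cardinality of the continuum. Define an unconstrained process with $S=[0,1]$ by
$$q(\cdot\mid s,a)=\delta_s,\qquad r(s_\xi,a)=\varphi_\xi(a),\qquad r(s,a)=0\ \text{ for }s\notin H.\tag{3.4}$$
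Each $r(\cdot,a)$ vanishes off a countable set, so $r\in C(SA)$.

A solution of the optimality equation would have to be $1_H/(1-\beta)$, which is not Borel. If $\pi$ were $\frac12$-optimal, comparison with constant policies would give $\{s;\ I(\pi)(s)>0\}=H$, although $I(\pi)$ is Borel. Hence (b) and (c) both fail. This completes the proof.

REMARK. Todorčević and Veličković [20] proved that Martin's axiom $\mathrm{MA}(\aleph_1)$ is equivalent to the assertion that every compact space with the countable chain condition has caliber $\aleph_1$. Thus the countable chain condition can replace (a) exactly when $\mathrm{MA}(\aleph_1)$ holds. In particular it cannot do so under CH.

**4. Optimal stationary policy and policy improvement.** We first record the topological content of Lemma 3.2. Sets of functions carry the topology of pointwise convergence.

LEMMA 4.1. *A compact set $K$ of real Borel functions on a Polish space $X$ is separable if and only if it has caliber $\aleph_1$.*

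PROOF. Only sufficiency needs proof. For each $m$, apply Lemma 3.2 with $A=K$, $S=X^m\times R^m$ and
$$u((x,y),a)=-\min\{1,\ \max_{i\le m}|a(x_i)-y_i|\},$$
obtaining a countable set $D_m$. Given $b\in K$ and $x\in X^m$, put $y_i=b(x_i)$. The maximum of $u((x,y),\cdot)$ is then $0$, so $b$ can be approximated at $x_1,\dots,x_m$ by members of $D_m$. Hence $\bigcup_mD_m$ is dense.

By a *separable Rosenthal compactum* we mean a separable space homeomorphic to a compact set of Borel functions on a Polish space. This agrees with the usual definition by functions of the first class [6, Section 3]. We need the following theorem of Debs [5], in the form stated in [6, Theorem 2].

PROPOSITION 4.1. *Let $S,X$ be Polish spaces and $G_n$ Borel functions on $S\times X$. Suppose that, for each $s$, the functions $G_n(s,\cdot)$ are continuous and lie in a compact set of Borel functions. Then there is a Borel map $J$ from $S$ to the infinite subsets of $\mathbb N$ such that $\{G_n(s,\cdot)\}_{n\in J(s)}$ converges pointwise for every $s$.*

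ASSUMPTION (R). $A$ is a continuous image of a product, with any number of factors, of separable Rosenthal compacta.

This covers compact metric spaces, the Helly space and all cubes $[0,1]^\kappa$. It implies caliber $\aleph_1$.

LEMMA 4.2. (*Implicit function lemma*). *Suppose either that Assumption* (R) *holds, or that CH holds and $A$ has caliber $\aleph_1$. Then every constraint $F$ has a selector. More generally, if $u\in C(SA)^m$ and $\phi:S\to R^m$ is Borel with $\phi(s)\in u(s,F(s))$ for all $s$, then $F$ has a selector $f$ with $u(s,f(s))=\phi(s)$.*

PROOF. Let $g$ define $F$. The second assertion follows from the first applied to $g+|u-\phi|$.

*Case 1: Assumption* (R). A constraint pulls back under a continuous surjection, and the continuous image of an admissible map is admissible. So we may assume that $A$ is the product itself. The points differing from a fixed point in only finitely many coordinates are dense. Lemma 3.2, applied to $-g$, gives a countable set $D=\{d_1,d_2,\dots\}$ of such points with
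$$\inf_{a\in D}g(s,a)=0\qquad\text{for all }s.\tag{4.1}$$
The set $D$ lies in a copy $K\subset A$ of a countable subproduct. We may regard $K$ as a compact set of Borel functions on a Polish space $X$, the disjoint union of the domains belonging to the factors. Refine the topology of $X$ so that every $d_j$ is continuous, and give $S$ a Polish topology.

Let $f_n(s)$ be the first $d_j$ with $g(s,d_j)<1/n$. Proposition 4.1 applies to $G_n(s,x)=f_n(s)(x)$. If $n_k(s)$ is the $k$th member of $J(s)$, then
$$f(s)=\lim_kf_{n_k(s)}(s)$$
exists in $K$. As a pointwise limit of countably valued maps with Borel level sets, $f$ is admissible. By continuity $g(s,f(s))=0$.

*Case 2: CH and caliber $\aleph_1$.* We use a lexicographic maximum of length $\omega_1$. The role of CH is the same as in von Neumann and Stone's construction of Borel liftings [21].

Take a countable $D$ satisfying (4.1), and let $K$ be its closure. Then $K$ has caliber $\aleph_1$, and $F_0(s)=F(s)\cap K$ is a constraint in $K$. A member of $C(SK)$ is determined by its Borel sections at the points of $D$. There are therefore at most $2^{\aleph_0}=\aleph_1$ members, and we list them as $u_\xi$, $\xi<\omega_1$.

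Let $F_{\xi+1}(s)$ be the set where $u_\xi(s,\cdot)$ attains its maximum $m_\xi(s)$ over $F_\xi(s)$. At countable limit ordinals take intersections, which are nonempty by compactness. By induction and Lemma 3.3, every $F_\xi$ is a constraint and every $m_\xi$ is Borel.

By compactness we can choose $f(s)\in\bigcap_{\xi<\omega_1}F_\xi(s)$. Any $u\in C(SA)$ restricts to some $u_\xi$, and then $u(s,f(s))=m_\xi(s)$ is Borel. Thus $f$ is a selector. This completes the proof.

With this lemma the arguments of [10, Theorems 4.2 and 5.1] become available.

THEOREM 4.1. *Under either hypothesis of Lemma 4.2, every process on $A$ has an optimal stationary policy, with return $w^*$. Moreover, starting from any selector $f_0$ of $A(\cdot)$, one can choose selectors $f_{n+1}$ with*
$$L_{f_{n+1}}I(f_n^\infty)=TI(f_n^\infty).$$
*For any such choice $I(f_n^\infty)$ increases uniformly to $w^*$, and $f_N^\infty$ is optimal if $f_{N+1}=f_N$.*

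PROOF. For each $w\in M(S)$, Lemmas 3.3 and 4.2 give a selector $f$ with $L_fw=Tw$. For $w=w^*$ this means $I(f^\infty)=w^*$, so $f^\infty$ is optimal by Theorem 3.1.

Put $v_n=I(f_n^\infty)$. Taking $w=v_n$ shows that $f_{n+1}$ exists. Since $L_{f_{n+1}}v_n=Tv_n\ge v_n$, iteration of $L_{f_{n+1}}$ gives $v_{n+1}\ge Tv_n\ge v_n$. Hence $T^nv_0\le v_n\le w^*$, and the convergence is uniform. If $f_{N+1}=f_N$, then $Tv_N=v_N$, so $v_N=w^*$.

DEFINITION 4.1. Two actions are *indistinguishable* in a process if they give the same values of $g(s,\cdot)$ and $r(s,\cdot)$, and the same law of motion, at every state $s$. The *reduced process* is obtained by identifying indistinguishable actions.

To see that this is a process, let $B_1,B_2,\dots$ be a countable field generating the Borel field of $S$. Associate with $a$ the sequence of functions
$$g(\cdot,a),\quad r(\cdot,a),\quad q(B_1\mid\cdot,a),\quad q(B_2\mid\cdot,a),\ \dots,$$
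regarded as one Borel function on $S\times\mathbb N$. This is a continuous map on $A$ whose fibers are the classes of indistinguishable actions. As $A$ is compact, the quotient $\tilde A$ is homeomorphic to the image, a compact set of Borel functions. The functions $g$, $r$ and $qw$ are constant on classes and therefore define members of $C(S\tilde A)$.

THEOREM 4.2. (a) *$A$ has caliber $\aleph_1$ if and only if, for every process on $A$, the reduced process has an optimal stationary policy.*

(b) *Under CH, $A$ has caliber $\aleph_1$ if and only if every process on $A$ has an optimal stationary policy.*

PROOF. If $A$ has caliber $\aleph_1$, so has $\tilde A$. By Lemma 4.1, $\tilde A$ is then a separable Rosenthal compactum. Theorem 4.1 gives the existence assertions in both (a) and (b).

If $A$ does not have caliber $\aleph_1$, consider the process (3.4). An optimal policy for it, or for its reduction, would have a Borel return which is positive exactly on $H$. This is impossible.

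**5. A process for which existence is undecidable.** We now show that the equivalence in Theorem 4.2 (b) cannot be proved in ZFC, even for separable $A$ and with randomized policies allowed.

Let $\operatorname{non}(\mathcal M)$ be the least cardinality of a nonmeager subset of the Cantor space, and $\operatorname{cov}(\mathcal M)$ the least number of meager sets covering it. Adding $\aleph_2$ Cohen reals to a model of CH gives $\operatorname{non}(\mathcal M)=\aleph_1<\operatorname{cov}(\mathcal M)$ [2]. The next proof is a category argument in the spirit of Freiling's symmetry arguments [9].

In this section $S\subset2^{\mathbb N}$ is the set of infinite subsets of $\mathbb N$, and $[\sigma]$ is the cylinder determined by a binary word $\sigma$.

LEMMA 5.1. *Assume $\operatorname{non}(\mathcal M)<\operatorname{cov}(\mathcal M)$. There is no family $\{\mu_s;\ s\in S\}$ of finitely additive probabilities on all subsets of $\mathbb N$ such that*

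(i) *$\mu_s(s)=1$, and $\mu_s$ vanishes on finite sets;*

(ii) *$\mu_s(e)$ is Borel in $s$ for each $e\subset\mathbb N$.*

PROOF. Suppose there is one. For $z\in Z=\{0,1,2\}^{\mathbb N}$ and $i\in\{0,1,2\}$ put
$$z^i=\{n;\ z_n=i\},\qquad E(z,i)=\{s\in S;\ \mu_s(z^i)\le\tfrac13\}.$$
Say that $z$ has *type* $(\tau,i)$ if $E(z,i)$ is comeager in $[\tau]$. The three Borel sets $E(z,i)$ cover $S$, whose complement is countable. So for every word $\sigma$, each $z$ has a type $(\tau,i)$ with $\tau$ extending $\sigma$.

Choose a nonmeager $Y\subset Z$ of cardinality $\operatorname{non}(\mathcal M)$. There are only countably many types, so we may assume that all members of $Y$ have a common type $(\sigma,i)$.

For $\tau$ extending $\sigma$ and $j\in\{0,1,2\}$, define $\Phi_{\tau,j}:Z\times Z\to[\tau]$ as follows. For $n$ beyond the length of $\tau$, the $n$th digit of $\Phi_{\tau,j}(y,z)$ is $1$ if and only if exactly one of the equalities $y_n=i$, $z_n=j$ holds. With either argument fixed, this map acts coordinatewise and each of these digits can take both values. It is thus a continuous open map of $Z$ onto $[\tau]$, so inverse images of comeager sets are comeager.

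In particular, for each $y\in Y$ and each such $\tau,j$, the set
$$\{z;\ \Phi_{\tau,j}(y,z)\in E(y,i)\}$$
is comeager. There are fewer than $\operatorname{cov}(\mathcal M)$ of these sets, so we can fix $z$ in all of them. Choose a type $(\tau,j)$ of $z$ with $\tau$ extending $\sigma$. The set
$$\{y;\ \Phi_{\tau,j}(y,z)\in E(z,j)\}$$
is comeager and hence contains some $y\in Y$.

Now $s=\Phi_{\tau,j}(y,z)$ belongs to both $E(y,i)$ and $E(z,j)$, and $s\setminus(y^i\cup z^j)$ is finite. Therefore
$$1=\mu_s(s)\le\mu_s(y^i)+\mu_s(z^j)\le\tfrac23,$$
a contradiction.

DEFINITION 5.1. Let $\Delta$ be the countable set of nonempty finite subsets of $\mathbb N$, and let $A$ be its Stone–Čech compactification, the space of ultrafilters on $\Delta$. For $s\in S$ let $b(s)\subset\Delta$ be the set of nonempty finite initial segments of $s$. For $t\in\Delta$ put
$$r(s,t)=1-1/|t|\ \text{ if }t\in b(s),\qquad r(s,t)=0\ \text{ otherwise},$$
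and extend $r(s,\cdot)$ continuously to $A$. Put $g=0$ and $q(\cdot\mid s,a)=\delta_s$.

For $t\in\Delta$ the function $r(\cdot,t)$ is continuous. For a free ultrafilter $a$, the value $r(s,a)$ is $1$ if $b(s)\in a$ and $0$ otherwise. The first case occurs for at most one $s$, since $b(s)\cap b(s')$ is finite for $s\ne s'$. Thus $r\in C(SA)$, and we have an unconstrained process on a separable compact space.

THEOREM 5.1. *The process of Definition 5.1 has $\varepsilon$-optimal stationary policies for all $\varepsilon>0$. Under CH it has an optimal stationary policy. If $\operatorname{non}(\mathcal M)<\operatorname{cov}(\mathcal M)$, it has no optimal policy. Hence, if ZFC is consistent, the existence of an optimal policy for this process is independent of ZFC.*

PROOF. The first two assertions follow from Theorems 3.1 and 4.1.

Suppose $\pi$ is optimal. For each $s$, constant use of a free ultrafilter containing $b(s)$ earns $1/(1-\beta)$ from $s$. Since $r\le1$, it follows that $\int r(s,a)\,d\pi_1(a\mid s)=1$. Thus $\pi_1(\cdot\mid s)$ is carried by the free ultrafilters containing $b(s)$.

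For $e\subset\mathbb N$ let $\hat e=\{t\in\Delta;\ \max t\in e\}$, and put
$$\mu_s(e)=\pi_1(\{a;\ \hat e\in a\}\mid s).$$
This is a finitely additive probability. We have $b(s)\subset\hat s$, and $\hat e$ is finite when $e$ is finite, so (i) of Lemma 5.1 holds. The set $\{a;\ \hat e\in a\}$ is open and closed, so its indicator belongs to $C(SA)$ and (ii) holds. By Lemma 5.1 this is impossible when $\operatorname{non}(\mathcal M)<\operatorname{cov}(\mathcal M)$. This completes the proof.

REMARK 1. The negative part uses only measurability of $\pi_1$ for the Baire field of $A$. The full Borel field would be too much to ask for. If $f$ selects optimal actions, then every $H\subset S$ is the inverse image under $f$ of the open set $\bigcup_{s\in H}\{a;\ b(s)\in a\}$. For a different selection problem, posed for the full Borel field, an equivalence with CH was found by Banakh [1]. We do not know whether the existence of an optimal policy in Theorem 5.1 implies CH.

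REMARK 2. If $g=0$ is replaced by $g=1-r$, the same proof shows that the existence of any feasible policy is undecidable. This is why Theorem 3.1 (c) is confined to unconstrained processes.

REMARK 3. Furukawa [10, Section 1] pointed out that good strategies in gambling theory, where actions are suppressed, are not readily converted into policies. Here the difference is essential. When $A$ has caliber $\aleph_1$, arbitrary representatives of the optimal classes in Theorem 4.2 (a) give Borel rewards and Borel transitions with return $w^*$. By Theorem 5.1, ZFC need not decide whether the actions producing them can be chosen measurably.
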